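\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Aut}{{\rm Aut}}
\newcommand{\End}{{\rm End}}
\newcommand{\Hom}{{\rm Hom}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\ad}{{\rm ad}}
\newcommand{\id}{{\rm id}}
\newcommand{\ov}{\overline}
\newcommand{\ot}{\otimes}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lra}{\longrightarrow}
\newcommand{\sse}{\subseteq}
\newcommand{\fe}{\varphi}
\newcommand{\mC}{{\mathbb C}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\fg}{{\mathfrak g}}
\newcommand{\fm}{{\mathfrak m}}
\newcommand{\fn}{{\mathfrak n}}
\newcommand{\stm}[1]{\par\smallskip\noindent{\bf #1.} }
\newcommand{\prf}{\par\smallskip{\em Proof.} }
\newcommand{\eop}{\hfill$\square$\par\smallskip}

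\begin{document}

\begin{center} \large On automorphism groups of matrix multiplication algorithms \\
in positive characteristic
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
Burichenko proved that, over $\mC$, there are finitely many candidates up to conjugacy for the
automorphism group of an algorithm of length $\leq22$ for multiplying $3\times3$ matrices. We ask what
becomes of this finiteness over an algebraically closed field of characteristic $p>0$. For $n\times n$
matrices, $n\geq2$, it holds for every bound on the length if and only if $p\nmid2n$. For $n=p=3$ it
holds up to length $26$ and fails at length $27$. The proofs rest on a description, in terms of
endo-permutation modules, of all finite groups of symmetries that preserve at least one algorithm.
\end{abstract}

\paragraph{1. Introduction. Definitions and the results.}
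Bilinear algorithms for matrix multiplication correspond to decompositions of a certain tensor, and we
work with these. Throughout, $K$ is an algebraically closed field of characteristic $p>0$, $n\geq2$,
$M=M_n(K)$, $E$ is the identity matrix, and
$$ \cT=\la n,n,n\ra=\sum_{i,j,k=1}^n e_{ij}\ot e_{jk}\ot e_{ki}\in M\ot M\ot M\,.$$
A {\em decomposition} of length $l$ is a multiset $\cP$ of $l$ nonzero decomposable tensors
$x\ot y\ot z$ whose sum is $\cT$.

Let $\Gamma$ be the isotropy group of $\cT$, permutations of the factors being allowed. By
\cite{Bur2016}, $\Gamma=\Gamma^0\rtimes\la\sigma,\rho\ra$. Here $\Gamma^0\cong PGL(n,K)^3$ consists of
the maps
$$ T(a,b,c)\colon x\ot y\ot z\mapsto axb^{-1}\ot byc^{-1}\ot cza^{-1}\,,$$
and $\sigma(x\ot y\ot z)=z\ot x\ot y$, $\rho(x\ot y\ot z)=y^t\ot x^t\ot z^t$ generate a copy of $S_3$.
Writing $a^\vee=(a^t)^{-1}$, we have
$$ \sigma T(a,b,c)\sigma^{-1}=T(c,a,b)\,,\qquad \rho T(a,b,c)\rho=T(c^\vee,b^\vee,a^\vee)\,.\eqno(1)$$
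The stabilizer of $\cP$ in $\Gamma$ is denoted by $\Aut(\cP)$. For $G\leq\Gamma$ we put
$G^0=G\cap\Gamma^0$; in particular, $\Aut^0(\cP)=\Aut(\cP)\cap\Gamma^0$. Conjugacy means conjugacy in
$\Gamma$ unless otherwise stated.

One way to look for short decompositions is to prescribe a group of automorphisms, see
\cite{Bur2015}, \cite{BILR}. Burichenko \cite{Bur2022} showed that over $\mC$, for $n=3$ and
$l\leq22$, only finitely many groups have to be tried. He embedded $\Aut(\cP)$ in $S_l\times S_3$, and
then used the fact that a finite group has finitely many classes of embeddings in an algebraic group of
characteristic $0$.

This fact is false in characteristic $p$: already $Z_p\times Z_p$ has continuous families of
embeddings in $\Gamma$. On the other hand, computer searches with prescribed symmetry are often run
over ${\mathbb F}_2$, also with groups of even order \cite{Yang}, \cite{MP}. So it is natural to ask
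whether the set of candidates remains finite in characteristic $p$, or whether the automorphism group
can vary continuously with the algorithm. The answer is as follows.

\stm{Theorem 1} {\em {\rm(a)} The groups $\Aut(\cP)$ with $|\cP|\leq l$ form finitely many conjugacy
classes for every $l$ if and only if $p\nmid2n$.

{\rm(b)} The groups $\Aut^0(\cP)$ with $|\cP|\leq l$ form finitely many conjugacy classes for every
$l$ if and only if $p\nmid n$.

If $p\mid n$, then in both cases there are infinitely many classes already for $l=n^3$.}
\smallskip

For $3\times3$ matrices the exceptional characteristics are therefore $2$ and $3$. In
characteristic $3$ we find the exact length at which finiteness is lost.

\stm{Theorem 2} {\em Let $n=p=3$. The groups $\Aut(\cP)$ with $|\cP|\leq l$ form finitely many
conjugacy classes if and only if $l\leq26$. The same is true for the groups $\Aut^0(\cP)$.}
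\smallskip

Thus the finiteness statement of \cite{Bur2022} holds, with $26$ in place of $22$, in every odd
characteristic, and for $\Aut^0(\cP)$ also in characteristic $2$. For the full group in characteristic
$2$ we do not determine the least length at which it fails; in particular, we do not know whether
this length exceeds $22$.

The reason behind the positive statements is that many finite subgroups of $\Gamma$ preserve no
decomposition of any length. This cannot happen in characteristic $0$, where any decomposition can be
averaged over the group \cite{BILR}. We determine exactly when it happens.

Let $P\leq\Gamma^0$ be a finite $p$-group. Each $g\in P$ can be written uniquely as $T(a,b,c)$ with
unipotent $a,b,c$. The maps $g\mapsto a$, $g\mapsto b$, $g\mapsto c$ are homomorphisms, because the
centre of $SL(n,K)$ has order prime to $p$. They define three $n$-dimensional $KP$-modules
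$V_1,V_2,V_3$. A {\em permutation module} is a module with a basis permuted by the group. We call $P$ a
{\em Dade subgroup} if all nine modules $\Hom(V_i,V_j)$ are permutation modules. In the terminology of
\cite{Dade}, this says that $V_1\oplus V_2\oplus V_3$ is an endo-permutation module. The notion of a
vertex is recalled in Section~2.

\stm{Theorem 3} {\em Let $G\leq\Gamma$ be finite, and let $P$ be a Sylow $p$-subgroup of $G^0$. The
following are equivalent:

{\rm(i)} $G=\Aut(\cP)$ for some decomposition $\cP$ (repeated terms being allowed);

{\rm(ii)} $G$ preserves some decomposition;

{\rm(iii)} the vertices of all indecomposable summands of the $KP$-module $V_1\ot V_2\ot V_3$ are Dade
subgroups.

\noindent If $p\nmid n$, these conditions hold if and only if $P$ is a Dade subgroup.}
\smallskip

Some consequences are collected in Section~5. For example, if $p>n+1$, then no decomposition has an
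automorphism of order $p$.

The closest earlier observation known to us is due to Moosbauer and Poole \cite[Section 3]{MP}. They
note that when $p$ divides $|G|$, certain short orbits cannot be created by their local
transformations. Their groups permute the terms of the standard algorithm, so the question of existence
does not arise for them. In Section~6 we use the tangent space argument of Richardson and Slodowy
\cite{Rich}, \cite{Slod}, and adapt a family of subgroups found by Uchiyama \cite{Uch}.

\paragraph{2. Relative traces and vertices.}
If $R\leq G$ are finite groups and $f$ is an $R$-fixed element of a $KG$-module, put
$\Tr_R^Gf=\sum_{gR\in G/R}gf$. Let $P$ be a finite $p$-group and $U$ an indecomposable $KP$-module. A
{\em vertex} of $U$ is a subgroup $Q\leq P$ which is minimal subject to
$\id_U\in\Tr_Q^P(\End_Q(U))$. We need the following standard facts, see \cite[Vol.~I, Ch.~3]{Benson}
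and \cite{Thev}.

(A) The algebra $\End_P(U)$ is local, with residue field $K$.

(B) If $Q$ is a vertex of $U$, then $|P:Q|$ divides $\dim U$, and the restriction of $U$ to $Q$ has an
indecomposable summand with vertex $Q$.

(C) Duals, tensor products and direct summands of permutation $KP$-modules are permutation modules.

Subgroups of Dade subgroups are clearly Dade subgroups. By (1), so are their conjugates.

\stm{Lemma 4} {\em Let $G\leq\Gamma$ be finite, with Sylow $p$-subgroup $S$.

{\rm(a)} If $\cT$ is a sum of tensors $\Tr_R^Sw$, where $R\leq S$ and $w$ is decomposable and
$R$-fixed, then $G$ preserves a decomposition.

{\rm(b)} If $G$ preserves a decomposition, it preserves one of length $\leq n^6|G|$.}

\prf (a) We have $\cT=|G:S|^{-1}\Tr_S^G\cT$. Hence $\cT$ is a sum of tensors $\Tr_R^Gw'$ with $w'$
decomposable, and the summands of each of these form a $G$-invariant multiset.

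(b) The tensor $\cT$ lies in the span of the orbit sums of decomposable tensors, so it is a linear
combination of at most $n^6$ of them. The coefficients can be absorbed into the terms. \eop

\paragraph{3. Some identifications.}
Regard the three factors $M$ as
$$ X=\Hom(V_2,V_1)\,,\qquad Y=\Hom(V_3,V_2)\,,\qquad Z=\Hom(V_1,V_3)\,,$$
where $V_1,V_2,V_3$ are copies of the column space $K^n$. We write $e_i$ and $e^i$ for the standard
columns and rows. Put
$$ W=V_1\ot V_2\ot V_3\,,\qquad A_i=\End(V_i)\,,\qquad A=A_1\ot A_2\ot A_3=\End(W)\,.$$
Identify $X\ot Y\ot Z$ with $A$ by letting $x\ot y\ot z$ act on $W$ as
$$ v_1\ot v_2\ot v_3\mapsto xv_2\ot yv_3\ot zv_1\,.\eqno(2)$$
A check on matrix units shows that $\cT$ becomes $\id_W$, that $T(a,b,c)$ becomes conjugation by
$a\ot b\ot c$, and that for $f_i\in A_i$
$$ \sigma(f_1\ot f_2\ot f_3)=f_3\ot f_1\ot f_2\,,\qquad
\rho(f_1\ot f_2\ot f_3)=f_3^t\ot f_2^t\ot f_1^t\,.$$
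So the elements of $\Gamma^0\la\sigma\ra$ act on $A$ by automorphisms, the other elements of $\Gamma$
act by anti-automorphisms, and all of them permute the subalgebras $A_i$.

\paragraph{4. The proof of Theorem 3.}
We begin with the implication (ii)$\Rightarrow$(iii), together with a supplement needed in
Section~7. The first two steps of the proof are in the spirit of the Benson--Carlson theorem
\cite{BC} on trivial summands of tensor products.

\stm{Proposition 5} {\em Suppose that a finite $p$-group $P\leq\Gamma^0$ preserves a decomposition,
and let $Q$ be a vertex of an indecomposable summand of $W$. Then each $V_i$, restricted to $Q$, has a
direct summand of dimension prime to $p$, and $Q$ is a Dade subgroup.}

\prf All modules in this proof are $KQ$-modules. A $p$-group which preserves a line fixes it
pointwise. Hence a subgroup of $Q$ which fixes $x\ot y\ot z\ne0$ fixes $x$, $y$ and $z$. We can
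therefore write the decomposition as $\{x_\omega\ot y_\omega\ot z_\omega\mid\omega\in\Omega\}$, where
$\Omega$ is a $Q$-set and $x_\omega,y_\omega,z_\omega$ depend on $\omega$ equivariantly.

If $U_i$ is a direct summand of $V_i$ for each $i$, we may compose these maps with the inclusions and
projections. This gives equivariant families $\ov x_\omega\in\Hom(U_2,U_1)$,
$\ov y_\omega\in\Hom(U_3,U_2)$, $\ov z_\omega\in\Hom(U_1,U_3)$ such that, in bases of the $U_i$,
$$ \sum_\omega\ov x_\omega\ot\ov y_\omega\ot\ov z_\omega=\sum_{i,j,k}e_{ij}\ot e_{jk}\ot e_{ki}\,.
\eqno(3)$$
Under (2), this tensor is the identity map of $U_1\ot U_2\ot U_3$.

For a module $U$ consider the ideal $I(U)=\sum_{R<Q}\Tr_R^Q(\End_R(U))$ of $\End_Q(U)$. Call $U$
{\em negligible} if $\id_U\in I(U)$. This property passes to direct sums, to direct summands, and to
tensor products with arbitrary modules. By (A), an indecomposable module with vertex $Q$ is not
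negligible, so by (B) neither is $W$. Hence there are indecomposable summands $U_i$ of $V_i$ such that
$U=U_1\ot U_2\ot U_3$ is not negligible. Fix them.

{\em Step 1: the $U_i$ are isomorphic.} Let $f\in\End_Q(U)$ be the part of the sum (3) taken over the
$Q$-fixed $\omega$. Then $\id_U-f\in I(U)$. By (2), $f^3$ is a sum of elements
$$ xy'z''\ot yz'x''\ot zx'y''\in\End(U_1)\ot\End(U_2)\ot\End(U_3)\,,$$
where all nine maps are $Q$-homomorphisms. The map $xy'z''$ factors through both $U_2$ and $U_3$. If
the $U_i$ are not all isomorphic, it cannot be invertible, and so it lies in the radical of
$\End_Q(U_1)$. Then $f$ is nilpotent, and $I(U)$ contains the invertible element $\id_U-f$, a
contradiction.

{\em Step 2: their dimension $m$ is prime to $p$.} Identify all three modules with $U_1$, and apply
the map $x\ot y\ot z\mapsto\tr(y)\tr(z)x$ to (3). We get
$$ \id_{U_1}=\sum_\omega\tr(\ov y_\omega)\tr(\ov z_\omega)\,\ov x_\omega\,.$$
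Suppose that $p\mid m$. By (A), every $Q$-endomorphism of $U_1$ is the sum of a scalar and a nilpotent
map, so its trace is $0$. Thus the fixed $\omega$ contribute nothing, while the other orbits contribute
elements of $I(U_1)$. So $U_1$ is negligible, and then so is $U$, a contradiction.

{\em Step 3: $Q$ is a Dade subgroup.} Write (3) for the summands $V_1,U_2,V_3$ and multiply the first
two factors. This gives $\sum_\omega\ov x_\omega\ov y_\omega\ot z_\omega=m\sum_{i,k}e_{ik}\ot e_{ki}$,
that is,
$$ z=m^{-1}\sum_\omega\tr(\ov x_\omega\ov y_\omega z)\,z_\omega\qquad\mbox{for all }z\in Z\,.$$
So $\id_Z$ factors through the permutation module $K\Omega$, and $Z$ is a permutation module by (C).
The same argument applies to $X$ and $Y$. Passing to duals, we cover all $V_i\ot V_j^\ast$ with
$i\ne j$. Finally, the trivial module is a summand of $U_j^\ast\ot U_j$, since $p\nmid m$. Hence
$V_i\ot V_i^\ast$ is a summand of $(V_i\ot V_j^\ast)\ot(V_j\ot V_i^\ast)$, and (C) applies again. \eop

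For the converse we need two lemmas.

\stm{Lemma 6} {\em Let $R\leq\Gamma$ be a finite $p$-group such that $R^0$ is a Dade subgroup. Then
every $R$-fixed tensor is a sum of tensors $\Tr_{R'}^Rw$, where $R'\leq R$ and $w$ is decomposable and
$R'$-fixed.}

\prf It is enough to write $X\ot Y\ot Z$ as a direct sum of subspaces which consist of decomposable
tensors and are permuted by $R$. Indeed, the components of a fixed tensor are then permuted in the same
way.

The group $R$ acts on the disjoint union of the projective spaces of $X$, $Y$, $Z$, and
$|R:R^0|\leq3$. If $R=R^0$, take the lines $K\,x\ot y\ot z$, where $x,y,z$ run through permutation
bases. If $|R:R^0|=3$, then $R$ permutes the factors transitively and the stabilizer of $X$ is $R^0$.
The $R$-translates of an $R^0$-invariant basis of $X$ then give, up to scalars, one basis in each
factor, and we take the corresponding lines. If $|R:R^0|=2$, then $R$ interchanges two factors, say $X$
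and $Y$. In the same way we obtain bases of these two, and we take the subspaces $x\ot y\ot Z$. \eop

\stm{Lemma 7} {\em Let $S\leq\Gamma$ be a finite $p$-group such that $P=S^0$ satisfies {\rm(iii)}.
Then $\cT$ is a sum of tensors $\Tr_R^Sf$, where $R\leq S$, $R^0$ is a Dade subgroup, and $f\in A$ is
$R$-fixed.}

\prf Recall that $\cT$ is the identity $1$ of $A$. By (iii) and the definition of a vertex,
$1=\sum_{\omega\in\Omega}f_\omega$, where $\Omega$ is a finite $P$-set whose point stabilizers are Dade
subgroups, and $f_\omega\in A$ depends on $\omega$ equivariantly. If $S=P$, we are done.

Otherwise $|S:P|=p\in\{2,3\}$, and we imitate the norm map of group cohomology. The induced $S$-set
$S\times_P\Omega$ is the disjoint union of the sets $\Omega_C=C\times_P\Omega$, $C\in S/P$. Extend
$\omega\mapsto f_\omega$ to it equivariantly. The sum of the $f_\omega$ over each $\Omega_C$ is $1$.
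Suppose that $\mu\colon A^{S/P}\lra A$ is a multilinear map such that
$$ \mu(1,\ldots,1)=1\,,\qquad g\,\mu\bigl((f_C)_C\bigr)=\mu\bigl((gf_{g^{-1}C})_C\bigr)
\quad(g\in S)\,.\eqno(4)$$
Then $1=\sum\mu((f_{\omega_C})_C)$, the sum being over the $S$-set $\prod_C\Omega_C$, and the summands
form an equivariant family. If $R$ is the stabilizer of $(\omega_C)_C$, then $R^0=R\cap P$ fixes every
$\omega_C$, because $P$ is normal in $S$. So $R^0$ is a Dade subgroup, as required.

It remains to construct $\mu$. For $p=2$ the elements of $S\setminus P$ are anti-automorphisms of $A$,
and $\mu(f,f')=ff'$ satisfies (4). For $p=3$ number the cosets by residues modulo $3$, so that the
$j$-th coset takes $A_i$ to $A_{i+j}$. For $f_j=f_{j1}\ot f_{j2}\ot f_{j3}$ with $f_{ji}\in A_i$, put
$$ \mu\bigl((f_j)_j\bigr)=\bigotimes_{i=1}^3 f_{i,i}\,f_{i+1,i}\,f_{i+2,i}\,.$$
An element of $S$ acts by an automorphism and shifts both indices by the same amount, whence (4). \eop

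Now assume (iii), and let $S$ be a Sylow $p$-subgroup of $G$ containing $P$. Then $S^0=P$, and Lemmas
7, 6 and 4(a) give (ii).

Clearly (i) implies (ii). Conversely, let $\cP$ be $G$-invariant. Suppose that $\gamma\in\Gamma$
preserves the orbit $Gw$ of every decomposable tensor $w$. Then the irreducible variety of decomposable
tensors is covered by the subspaces $\ker(\gamma-g)$, $g\in G$. It lies in one of them, so
$\gamma\in G$. The stabilizers of the orbits are Zariski closed, and therefore $G$ is the common
stabilizer of finitely many distinct nonzero orbits $Gw_1,\ldots,Gw_s$. Add to $\cP$ every element of
$Gw_i$ with multiplicity $ip(|\cP|+1)$. The sum does not change, and each $Gw_i$ can be recognized by
its multiplicities. So the automorphism group of the new decomposition is $G$.

Finally, if $p\nmid n$, then some indecomposable summand of $W$ has dimension prime to $p$, and its
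vertex is $P$ by (B). This proves the last assertion, and with it Theorem~3.

\paragraph{5. Restrictions that do not depend on the length.}
For groups of order $p$ the criterion can be read off from Jordan forms.

\stm{Corollary 8} {\em Let $g=T(a,b,c)$ have order $p$, with $a,b,c$ unipotent. Then $g$ preserves a
decomposition if and only if either one of $a,b,c$ has only Jordan blocks of size $p$, or all blocks of
size $<p$ occurring in $a,b,c$ have one and the same size, equal to $1$ or $p-1$. In particular, if
$p>n+1$, then no decomposition has an automorphism of order $p$.}

\prf If some $V_i$ is free over $K\la g\ra$, then so is $W$, and all vertices are trivial. Otherwise
$W$ has a summand of dimension prime to $p$, and (iii) says that $\la g\ra$ is a Dade subgroup. Let
$J_s$ be the (self-dual) module given by a block of size $s$. For $s\leq t<p$, the module $J_s\ot J_t$
is the sum of a free module and of the $J_{t-s+2i-1}$ with $1\leq i\leq\min(s,p-t)$, see \cite{Ren}. It
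is a permutation module exactly when $s=t\in\{1,p-1\}$.

If $p>n+1$, then $p\geq5$, so elements of order $p$ lie in $\Gamma^0$; and there are no blocks of size
$p-1$ or $p$. \eop

Although $\Gamma$ contains all the groups $PGL(n,p^s)^3$, the automorphism groups of decompositions
satisfy Jordan's theorem.

\stm{Corollary 9} {\em Suppose that a finite group $G\leq\Gamma$ preserves a decomposition. Then a
Sylow $p$-subgroup $P$ of $G^0$ has order at most $n^3((n^2)!)^3$, and $G$ has an abelian normal
subgroup whose index is bounded in terms of $n$ alone.}

\prf Let $Q$ be a vertex of an indecomposable summand of $W$. Then $|P:Q|\leq n^3$ by (B), and $Q$ acts
faithfully on the union of permutation bases of $A_1,A_2,A_3$. This gives the bound. By the
Brauer--Feit theorem \cite{BF}, a finite linear group in characteristic $p$ has an abelian normal
subgroup of index bounded in terms of $p$, the degree, and the order of a Sylow $p$-subgroup. This
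settles the case $p\leq n+1$. If $p>n+1$, then $p\nmid|G|$ by Corollary~8. So the faithful module $A$
lifts to characteristic $0$, and Jordan's theorem applies. \eop

When $p\mid n$, the criterion also produces groups that do not occur over $\mC$. Let $n=p$, and let
$PSL(2,p^3)$ act on $V_1,V_2,V_3$ by the three Frobenius twists of $S^{p-1}(K^2)$. Then $W$ is the
Steinberg module, which is free over a Sylow $p$-subgroup, so (iii) holds. In particular, $PSL(2,27)$
is the automorphism group of a decomposition of $\la3,3,3\ra$ in characteristic $3$. This is impossible
over $\mC$, since this simple group does not embed in $PGL(3,\mC)$.

\paragraph{6. Finiteness of the set of candidates.}
Here we prove Theorem~1. The group $\Aut(\cP)$ may be infinite, as it is for the standard algorithm, so
we first reduce to finite groups.

\stm{Lemma 10} {\em Fix $l$. Let $\cG$ be the family of all $\Aut(\cP)$, or of all $\Aut^0(\cP)$, with
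$|\cP|\leq l$. Then $\cG$ consists of finitely many conjugacy classes if and only if, for every finite
group $H$, the embeddings $H\lra\Gamma$ with image in a member of $\cG$ form finitely many conjugacy
classes.}

\prf Regard $\Gamma$ as a closed subgroup of $GL(A)$. Let $G\in\cG$ correspond to
$\cP=\{x_i\ot y_i\ot z_i\}$, and let $D\leq\Gamma^0$ be the group fixing every term. Then $D$ is normal
in $G$, of index at most $6\cdot l!$. As in \cite{Bur2022}, the $x_i$ span $X$, and similarly for the
other factors. So the tensors $x_i\ot y_j\ot z_k$ span $A$. They are eigenvectors for $D$, and hence
the identity component $D^\circ$ is a torus. Next, $D$ is the intersection of $\Gamma^0$ with an affine
subspace of $\End(A)$. By B\'ezout's inequality, $|D:D^\circ|$ does not exceed the degree of the
closure of $\Gamma^0$ in $\End(A)$. Thus $m=|G:D^\circ|$ is bounded independently of $\cP$.

The abelian group $D^\circ$ is divisible, and its $N$-torsion subgroup $D^\circ[N]$ has order at most
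$N^{3n}$. If a finite group $H$ of order dividing $N$ acts on $D^\circ$, then the long exact sequence
shows that
$$ {\rm H}^i(H,D^\circ[N])\lra{\rm H}^i(H,D^\circ)\quad\mbox{is surjective for }i\geq1\,.\eqno(5)$$
In particular, ${\rm H}^1(H,D^\circ)$ is finite. So each homomorphism $H\lra G/D^\circ$ has finitely
many lifts to $G$ up to conjugacy. This proves the ``only if'' part.

For the ``if'' part, conjugate $\cP$ so that $D^\circ$ lies in the diagonal torus $\Delta$ of
$\Gamma^0$. Then $D^\circ$ is the identity component of $D\cap\Delta$, and $D\cap\Delta$ is the common
kernel of some of the weights of $\Delta$ on $A$. This leaves finitely many possibilities for
$D^\circ$. Hence there is a prime $q\ne p$, independent of $\cP$, such that all nontrivial weights of
$D^\circ$ on $A$ remain nontrivial on $D^\circ[q]$.

By (5) with $i=2$, there is a subgroup $F\leq G$ with $G=FD^\circ$ and $F\cap D^\circ=D^\circ[mq]$
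(this is a well-known argument, cf.~\cite{BS}). Its order is bounded, so by hypothesis the groups $F$
form finitely many conjugacy classes. The group $F_1=F\cap D$ contains $D^\circ[q]$, and
$D=F_1D^\circ$. Therefore $F_1$ and $D$ have the same fixed space in $A$. This space contains all terms
of $\cP$, so its pointwise stabilizer in $\Gamma^0$ is $D$. Thus $G=FD$ is determined by $F$ and its
subgroup $F_1$. \eop

\stm{Proposition 11} {\em Let either $\Gamma'=\Gamma^0$ and $p\nmid n$, or $\Gamma'=\Gamma$ and
$p\nmid2n$. For a finite group $H$, the embeddings $\fe\colon H\lra\Gamma'$ whose image preserves a
decomposition form finitely many conjugacy classes.}

\prf By Section~3, $\Gamma$ acts faithfully on $\Lambda=A_1\oplus A_2\oplus A_3$. Identify it with its
image in $GL(\Lambda)$. Its Lie algebra $\fg$ contains all triples of inner derivations
$(\ad\,a_1,\ad\,a_2,\ad\,a_3)$, and consists of them by comparison of dimensions.

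Let $S$ be a Sylow $p$-subgroup of $\fe(H)$. By Theorem~3, each $A_i$ is a permutation module for
$S^0$. Either $S=S^0$, or $p=3$ and the $KS$-module $\Lambda$ is induced from $A_1$. In both cases
$\Lambda$ is a permutation module for $S$. As a $KH$-module, $\Lambda$ is a summand of the module
induced from its restriction to a Sylow $p$-subgroup, and so of a permutation module of dimension at
most $3n^2|H|$. By the Krull--Schmidt theorem there are finitely many such $\Lambda$ up to isomorphism.
In other words, our embeddings, viewed as tuples indexed by $H$, lie in finitely many
$GL(\Lambda)$-conjugacy classes $\cO$. It remains to show that $\cO\cap(\Gamma')^H$ is a finite union
of $\Gamma^0$-orbits.

We construct a $\Gamma'$-equivariant projection $\pi\colon\End(\Lambda)\lra\fg$. Given
$\xi\in\End(\Lambda)$, write its diagonal block on $A_i$ as $f\mapsto\sum_ja_jfb_j$, and let the $i$-th
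component of $\pi(\xi)$ be
$$ \ad\Bigl(\frac1n\sum_j\tr(b_j)\,a_j\Bigr).$$
This map is the identity on $\fg$ and commutes with $\Gamma^0\la\sigma\ra$. If $\Gamma'=\Gamma$,
replace it by the mean of $\pi$ and its conjugate under $\rho$.

The rest is the argument of \cite{Rich}, \cite{Slod}. The centralizer of $\fe(H)$ in $GL(\Lambda)$ is
open in its centralizer in $\End(\Lambda)$. So, by a dimension count, the tangent space to $\cO$ at
$\fe$, translated to the identity, consists of the tuples
$$ \bigl(\xi-\fe(h)\xi\fe(h)^{-1}\bigr)_{h\in H}\,,\qquad\xi\in\End(\Lambda)\,.$$
If such a tuple is tangent to $(\Gamma')^H$, its entries lie in $\fg$. Applying $\pi$, we may then take
$\xi\in\fg$, so the tuple is tangent to the $\Gamma^0$-orbit of $\fe$. It follows that every
$\Gamma^0$-orbit is open in $\cO\cap(\Gamma')^H$, and so there are finitely many of them. \eop

Lemma 10 and Proposition 11 prove the ``if'' parts of Theorem~1. For the other parts we exhibit
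continuous families. Since $|\Gamma:\Gamma^0|$ is finite, it is enough to distinguish their members up
to $\Gamma^0$-conjugacy.

\stm{Proposition 12} {\em If $p\mid n$, there are infinitely many conjugacy classes of embeddings
$Z_p\times Z_p\lra\Gamma^0$ whose image preserves a decomposition of length $n^3$.}

\prf Let $\tau$ be a permutation of $\{1,\ldots,n\}$ all of whose cycles have length $p$, and let $c$
be its matrix, $ce_j=e_{\tau j}$. Choose residues $s(j)$ modulo $p$ such that $s(\tau j)=s(j)+1$. For
$\lambda\in K$ put $u=u_\lambda=E+\lambda(c-E)$. Then $u^p=E$ and $uc=cu$. The tensors
$$ w_{ijk}=u^{s(j)}e_{ij}\ot e_{jk}\ot e_{ki}u^{-s(j)}$$
form a decomposition, because $\sum_iae_{ij}\ot e_{ki}a^{-1}$ does not depend on $a\in GL(n,K)$. The
elements $g=T(c,E,E)$ and $h_\lambda=T(u_\lambda,c,E)$ generate $Z_p\times Z_p$, and
$$ gw_{ijk}=w_{\tau i,j,k}\,,\qquad h_\lambda w_{ijk}=w_{i,\tau j,k}\,.$$
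Suppose that $T(a_1,a_2,a_3)$ conjugates $(g,h_\lambda)$ to $(g,h_\mu)$. Proportional unipotent
matrices are equal, so $a_1$ commutes with $c$ and conjugates $u_\lambda$ to $u_\mu$. As $u_\lambda$ is
a polynomial in $c$, we get $\lambda=\mu$. \eop

The next family is adapted from \cite[Theorem 1.15]{Uch}, where it is constructed in the extension of
$SL(3,K)$ by the graph automorphism. What we add is that its members preserve decompositions.

\stm{Proposition 13} {\em If $p=2$ and $n\geq3$, there are infinitely many conjugacy classes of
embeddings $S_3\times Z_2\lra\Gamma$ whose image preserves a decomposition of length $\leq12n^6$.}

\prf Let $\zeta$ be a primitive cube root of $1$, let $r={\rm diag}(\zeta,\zeta,1,\ldots,1)$, and let
$c$ be the matrix of the transposition $(1\,2)$. The matrix $b_\lambda=E+\lambda(E+c)$ is symmetric and
invertible, and commutes with $r$ and $c$. By (1), the elements
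$$ T(E,r,E)\,,\qquad T(E,b_\lambda,E)\rho\,,\qquad T(E,c,E)$$
generate a group $G_\lambda\cong S_3\times Z_2$. The Sylow $2$-subgroup of $G_\lambda^0$ is generated
by the third element. It acts on the $V_i$ by permutation matrices, so it is a Dade subgroup. By
Theorem~3 and Lemma~4(b), $G_\lambda$ preserves a decomposition of length $\leq12n^6$.

Suppose that $T(a_1,a,a_3)$ conjugates the generators for $\lambda$ to those for $\mu$. Comparison of
eigenvalues shows that $a$ commutes with $r$ and $c$, and by (1) the matrix $ab_\lambda a^t$ is
proportional to $b_\mu$. Denote upper left $2\times2$ blocks by primes. The matrix $a$ is block
diagonal, with $a'=\alpha E'+\beta c'$ for some $\alpha,\beta$. Hence
$a'b'_\lambda(a')^t=(\alpha^2+\beta^2)b'_\lambda$. So $b'_\lambda$ and $b'_\mu$ are proportional, and
$\lambda=\mu$. \eop

In view of Lemma 10, the proof of Theorem~1 is complete.

\paragraph{7. Short algorithms in characteristic 3.}
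From now on $n=p=3$. We call a unipotent or nilpotent $3\times3$ matrix {\em regular} if it has a single
Jordan block. The possible Jordan types are $(3)$, $(2,1)$ and $(1,1,1)$. So Corollary~8 says that
$$ \mbox{every element of order $3$ in $\Aut^0(\cP)$ is regular on some $V_i$.}\eqno(6)$$
Theorem~2 will follow from the next bound, which is attained in Proposition~12.

\stm{Proposition 14} {\em If $\Aut^0(\cP)$ contains a subgroup $P\cong Z_3\times Z_3$, then
$|\cP|\geq27$.}
\smallskip

We need two lemmas. The first is a modular counterpart of \cite[Theorem 8]{Bur2022}.

\stm{Lemma 15} {\em If an element $g\in\Aut^0(\cP)$ of order $3$ acts trivially on two of the $V_i$,
then $|\cP|\geq27$.}

\prf After conjugation, $g=T(a,E,E)$ with $a$ upper unitriangular, and $a$ is regular by (6). The map
$x\ot y\ot z\mapsto e^1x\ot y\ot ze_1$ takes $\cT$ to the tensor $\la1,3,3\ra$, which has rank $9$.
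Since $ae_1=e_1$, the sum over a $\la g\ra$-orbit of length $3$ goes to a single decomposable tensor.
For a fixed term we have $z(a-E)=0$, whence $ze_1=0$. So there are at least $9$ orbits of length $3$.
\eop

For the second lemma, let $B$ be the polynomial ring $K[u,v,w,w']$ modulo all monomials of degree $3$.
Let $\fn$ be its maximal ideal, $L$ the space of linear forms, and $d=w-w'$. The maps
$1+f\mapsto f-f^2/2$ and $f\mapsto1+f+f^2/2$ are mutually inverse isomorphisms between the groups
$1+\fn$ and $\fn$. We denote them by $\log$ and $\exp$.

\stm{Lemma 16} {\em Let $B_2$ and $B_3$ be the subalgebras generated by $v,w'$ and by $u,w$,
respectively. Let $B_1$ be generated by two elements of $(B_2+B_3)\cap\fn$ whose linear parts are
$v+\alpha d$ and $u+\beta d$, where $\alpha,\beta\in K$. Then $d^2$ cannot be written as $\pi_1+\pi_2$,
where each $\pi_j$ is a product $f_1f_2f_3$ with $f_i\in B_i$.}

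\prf Put $\fn_i=B_i\cap\fn$, and let $L_i$ be the plane of linear parts of the elements of $\fn_i$.
Then $\fn_i\cap\fn^2=L_i^2$ and $L=L_2\oplus L_3$. Moreover,
$$ L_1\cap\la w,w'\ra=0\,,\qquad d\notin L_i\,,\qquad d^2\notin L_iL\quad(i=1,2,3)\,.\eqno(7)$$
Put $N=\fn_1+\fn_2+\fn_3=L_1^2+\fn_2+\fn_3$. We claim that
$$ d^2\notin N\,;\qquad d^2\notin N+vL\ \mbox{ if }\alpha=0\,;\qquad
d^2\notin N+uL\ \mbox{ if }\beta=0\,.\eqno(8)$$
The monomials $uv,vw,uw',ww'$ do not occur in $\fn_2+\fn_3$, and only the last of them occurs in $d^2$.
Consider a general element
$$ \kappa_1(v+\alpha d)^2+\kappa_2(v+\alpha d)(u+\beta d)+\kappa_3(u+\beta d)^2$$
of $L_1^2$. If $uv$, $vw$ and $uw'$ do not occur in it, then
$\kappa_2=\alpha\kappa_1=\beta\kappa_3=0$, and so $ww'$ does not occur either. This gives the first
assertion. For the second, set $v=0$. Only the term with $\kappa_3$ survives, and if $uw'$ does not
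occur in it, neither does $ww'$. The third assertion is symmetric to the second.

Suppose now that $d^2=\pi_1+\pi_2$. Either both $\pi_j$ are invertible, or both lie in
$\fn\setminus\fn^2$, or both lie in $\fn^2$.

In the first case their constant terms are opposite, so $\pi_2=-\pi_1\exp f$ with $f\in N$. From
$d^2=\pi_1(1-\exp f)$ we see that $f\in\fn^2$ and that $d^2$ is a scalar multiple of $f$, contrary to
(8).

In the second case $\pi_1$ and $\pi_2$ are, up to invertible factors, elements $f\in\fn_i$ and
$f'\in\fn_{i'}$. We may scale $f$ and $f'$ to have the same linear part $\lambda\ne0$. Then
$d^2\in K(f-f')+\lambda L$. If $i=i'$, this gives $d^2\in L_iL$, contrary to (7). If $i\ne i'$, then
$\lambda\in L_i\cap L_{i'}$. This is possible only if $\alpha=0$ and $\lambda\in Kv$, or $\beta=0$ and
$\lambda\in Ku$. Both contradict (8).

In the third case each $\pi_j$ either lies in some $L_i^2$, or is a product of linear forms taken from
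two different $L_i$. By (8), they are not both of the first kind. By (7), no index $i$ is involved in
both. Therefore
$$ d^2-\lambda\lambda'\in L_i^2\,,\qquad\lambda\in L_{i'}\,,\quad\lambda'\in L_{i''}\,,\qquad
\{i,i',i''\}=\{1,2,3\}\,.$$
By unique factorization modulo $L_i$, we may rescale so that $\lambda=d+\nu$ and $\lambda'=d+\nu'$ with
$\nu,\nu'\in L_i$. Then $d(\nu+\nu')\in L_i^2$, whence $\nu'=-\nu$. So the three forms $\nu$, $d+\nu$,
$d-\nu$ lie in the three planes, one in each. Now $d$ is a combination, with nonzero coefficients, of
any two of these forms, and so is the remaining form. Since $L=L_2\oplus L_3$, the forms lying in $L_2$
and $L_3$ are nonzero multiples of $w'$ and $w$. The third is then a nonzero element of
$L_1\cap\la w,w'\ra$, contrary to (7). \eop

{\em Proof of Proposition 14.} Assume that $|\cP|\leq26$.

{\em Step 1: the modules.} Let $Q$ be a vertex of an indecomposable summand of the $KP$-module $W$. By
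Proposition~5, every $V_i$ is decomposable over $Q$, so no element of $Q$ is regular on any $V_i$. By
(6), $Q=1$. Thus $W$ is free.

Let $g_1,g_2$ generate $P$. Put $s=g_1-1$, $t=g_2-1$, and let $J=(s,t)$ be the radical of $KP$. The
{\em rank variety} $\cV(U)$ of a $KP$-module $U$ is the set of points $(\lambda:\mu)\in{\mathbb P}^1$
such that $\lambda s+\mu t$ has a Jordan block of size $<3$ on $U$. It is empty exactly when $U$ is
free, and $\cV(U\ot U')=\cV(U)\cap\cV(U')$, $\cV(U^\ast)=\cV(U)$; see
\cite[Vol.~II, Sections 5.7, 5.8]{Benson}.

Let $\dim U=3$, and choose a basis in which $P$ is upper unitriangular. The two superdiagonal entries
of $\lambda s+\mu t$ are linear forms in $\lambda,\mu$. They are linearly dependent, because $st=ts$.
If one of them is zero, then $\cV(U)={\mathbb P}^1$, and $P$ acts trivially on a plane in $U$ or in
$U^\ast$. Otherwise $\cV(U)$ is a point. In this case one of $s,t$ is regular, so $U$ can be identified
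with $K[v]/(v^3)$, on which $P$ acts by multiplications. We then say that $U$ is {\em uniserial}.

Since $W$ is free, two of the $\cV(V_i)$ are distinct points. After conjugation by a power of $\sigma$,
these are $\cV(V_1)$ and $\cV(V_2)$. By (1), we may also replace $(V_1,V_2,V_3)$ by
$(V_2^\ast,V_1^\ast,V_3^\ast)$. So we can assume that either $P$ acts trivially on a plane in $V_3$, or
$V_3$ is uniserial.

Conjugating by $\Gamma^0$, choose the bases so that $V_2=K[v]/(v^3)$ with $e_j=v^{3-j}$, and
$V_1^\ast=K[u]/(u^3)$ with $e^i=u^{i-1}$. Then $KP$ acts on $R=V_2\ot V_1^\ast=K[u,v]/(u^3,v^3)$
through an algebra homomorphism $\chi\colon KP\lra R$. Let $\fm=(u,v)$. As the two points are distinct,
the linear parts of $\chi(s)$ and $\chi(t)$ are independent. Hence $\chi^{-1}(\fm^2)=J^2$. In
particular, every $g\ne1$ in $P$ is regular on $V_1$ or on $V_2$.

{\em Step 2: the equation.} Apply the functional $x\mapsto x_{13}$ to the first factor of the
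decomposition, and collect the terms of each $P$-orbit. We get
$$ \sum_ke_{3k}\ot e_{k1}=\sum_i a_i\cdot(y_i\ot z_i)\,,\qquad a_i\in KP\,,\eqno(9)$$
where the $x_i\ot y_i\ot z_i$ represent the orbits. There are at most two orbits of length $9$. We give
them the numbers $1$ and $2$, inserting zero summands if there are fewer. For $i>2$, both $y_i$ and
$z_i$ are fixed by some $g\ne1$ in $P$, depending on $i$.

Identify $Y\ot Z=V_2\ot V_3^\ast\ot V_3\ot V_1^\ast$ with $R\ot\End(V_3)=M_3(R)$. Then $y$ is a row
$y(v)$, $z$ is a column $z(u)$, the tensor $y\ot z$ is the matrix $z(u)y(v)$, and the left side of (9)
is $E$.

{\em Step 3: $P$ acts trivially on $V'=\la e_1,e_2\ra\sse V_3$.} Then $J^2$ annihilates $V_3$ and
$V_3^\ast$. Write $y'$ for the restriction of a row $y$ to $V'$, and $z^{(3)}$ for the last entry of a
column $z$. The algebra $KP$ acts on the lower left $1\times2$ block of $M_3(R)$ through $\chi$. So the
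matrices which vanish modulo $\fm$, and whose lower left block vanishes modulo $\fm^2$, form a
submodule.

This submodule contains $y\ot z$ whenever $y$ and $z$ are fixed by some $g\ne1$. Indeed, if $g$ is
regular on $V_1$, then $z$ annihilates $(g-1)^2V_1=\la e_1\ra$ and maps $(g-1)V_1=\la e_1,e_2\ra$ into
$V'$. This means that $z(0)=0$ and $z^{(3)}\in(u^2)$. If $g$ is regular on $V_2$, then $y$ maps $V_3$
into $\ker(g-1)^2=vV_2$ and $V'$ into $\ker(g-1)=v^2V_2$. This means that $y(0)=0$ and that $v^2$
divides $y'$.

Thus (9) gives
$$ E=\sum_{i=1}^2a_i\cdot\bigl(z_i(0)y_i(0)\bigr)\ \mbox{ in }\End(V_3)\,,\qquad
\sum_{i=1}^2\chi(a_i)z_i^{(3)}y_i'\equiv0\pmod{\fm^2}\,.$$
Restricting the first equality to $V'$, we see that $\sum_i(a_i\cdot z_i(0))\,y_i'(0)$ has rank $2$.
So $y_1'(0)$ and $y_2'(0)$ are independent, and $y_1',y_2'$ is a basis of $R^2$. The congruence now
gives $\chi(a_i)z_i^{(3)}\in\fm^2$. Hence, for each $i=1,2$, either $z_i^{(3)}(0)=0$ or $a_i\in J^2$.
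But then the last row of the first equality reads
$$ e^3=\sum_{i=1}^2z_i^{(3)}(0)\,\bigl(a_i\cdot y_i(0)\bigr)=0\,,$$
a contradiction.

{\em Step 4: $V_3$ is uniserial.} Write $V_3=K[w]/(w^3)$ with $e_k=w^{3-k}$, and
$V_3^\ast=K[w']/({w'}^3)$ with $e^k={w'}^{k-1}$. If $g$ multiplies $V_3$ by $c_g(w)$, then it
multiplies $V_3^\ast$ by $c_g(w')^{-1}$. Now $Y$ and $Z$ are truncated polynomial rings in $v,w'$ and
in $u,w$, respectively, and $g$ acts on them as multiplication by some units $\psi_Y(g)$ and
$\psi_Z(g)$ with constant term $1$. The left side of (9) is $w^2+ww'+{w'}^2=d^2$. In both rings the
matrix unit $e_{jk}$ has degree $2+k-j$, so the upper triangular matrices are the elements of order
$\geq2$.

Let $y$ and $z$ be fixed by $g\ne1$. If $y$ were invertible in the ring $Y$, we would have
$\psi_Y(g)=1$. Then $g$ would act trivially on $V_2$ and $V_3$, contrary to Lemma~15. So $y$ has order
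$\geq1$, and likewise $z$. If $g$ is regular on $V_1$, then $z$ is upper triangular, since it respects
the images of the powers of $g-1$. If $g$ is regular on $V_2$, then $y$ is upper triangular, since it
respects their kernels. In either case the product $yz$ in the ring $Y\ot Z$ has order $\geq3$.

Pass to the quotient $B$ of the ring $Y\ot Z$, and let $\psi\colon KP\lra B$ be the algebra
homomorphism with $\psi(g)=\psi_Y(g)\psi_Z(g)$. Then (9) becomes
$$ d^2=\psi(a_1)y_1z_1+\psi(a_2)y_2z_2\,,\qquad y_i\in B_2\,,\quad z_i\in B_3\,.$$
The algebra $B_1=\psi(KP)$ is generated by the two elements
$\log\psi(g_j)=\log\psi_Y(g_j)+\log\psi_Z(g_j)$ of $B_2+B_3$. Their linear parts differ from those of
$\chi(s)$ and $\chi(t)$ by multiples of $d$. So suitable linear combinations of them have linear parts
$v+\alpha d$ and $u+\beta d$. This contradicts Lemma~16. \eop

{\em Proof of Theorem 2.} For $l\geq27$ there are infinitely many classes by Theorem~1. For $l\leq26$
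we use Lemma~10. Fix a finite group $H$, and consider embeddings $\fe$ of $H$ in groups $\Aut(\cP)$
with $|\cP|\leq26$. We may fix the induced homomorphism $H\lra S_3$. Let $H^0$ be its kernel, and $H^+$
the preimage of the alternating group.

Unipotent $3\times3$ matrices satisfy $a^3=E$. So, by Proposition~14, a Sylow $3$-subgroup of $H^0$ has
order at most $3$. Since $SL(3,K)\lra PGL(3,K)$ is bijective, the restriction of $\fe$ to $H^0$ is a
triple $(\fe_1,\fe_2,\fe_3)$ of homomorphisms to $SL(3,K)$. A group with cyclic Sylow $p$-subgroups has
only finitely many indecomposable modules \cite{Hig}. Hence there are finitely many such triples up to
conjugacy.

Suppose that $H^+\ne H^0$, and take $h\in H^+$ with $\fe(h)=T(a,b,c)\sigma$. Conjugation by
$T(d_1,d_2,d_3)$ turns this element into
$$ T(d_1ad_3^{-1},\,d_2bd_1^{-1},\,d_3cd_2^{-1})\,\sigma\,.$$
Choose $d_1$ so that $\fe_1$ belongs to a fixed finite list, and then $d_2,d_3$ so that
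$\fe(h)=T(a',E,E)\sigma$. By (1), $a'$ is then proportional to $\fe_1(h^3)$, and
$\fe_2(hgh^{-1})=\fe_1(g)$, $\fe_3(hgh^{-1})=\fe_2(g)$ for $g\in H^0$. So $\fe_1$ determines $\fe$ on
$H^+$. Thus, whether or not $H^+=H^0$, there are finitely many possibilities for $F=\fe(H^+)$ up to
conjugacy.

Finally, fix $F$ and suppose that $H\ne H^+$. Then $\fe(H)$ is determined by an involution $\iota$ of
the algebraic group $N_\Gamma(F)/F$. As $p\ne2$, the tangent space at $\iota$ to the variety of
involutions lies in $\ker(1+{\rm Ad}\,\iota)={\rm im}(1-{\rm Ad}\,\iota)$, and so is tangent to the
conjugacy class of $\iota$. Hence the classes of involutions are open in this variety, and finite in
number. So there are finitely many subgroups $\fe(H)$ up to conjugacy, and each of them is the image of
finitely many embeddings. This completes the proof of Theorem~2. \eop

\end{document}
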